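\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,geometry,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\SPS}{\mathcal{SPS}}

\begin{document}

\title{Robust Pairwise Stability: A Characterization of
Pseudo-Substitutability in Non-Binding Many-to-Many Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which preferences guarantee that a many-to-many market with contracts
has a pairwise stable allocation that is \emph{robust}, meaning that it stays
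individually rational whichever agents withdraw. We give a complete answer for
domains that contain the substitutable preferences and are invariant under
arbitrary relabelings of contracts. If both sides draw from one such domain,
existence is guaranteed if and only if all its preferences are
pseudo-substitutable. If the sides may have different domains, there are exactly
two maximal pairs: one side is pseudo-substitutable, and the other satisfies a
strictly weaker sequential condition. The characterization needs withdrawals of
unbounded size: for every $k$, a strictly larger common domain guarantees a
pairwise stable allocation that survives any $k$ withdrawals.
\end{abstract}

\section{Introduction}

This paper determines when a many-to-many market with contracts can be relied on
to have a pairwise stable allocation that does not unravel if some participants
walk away. Our main result classifies the preference domains with this property,
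among those that contain the substitutable preferences and do not depend on how
contracts are labeled.

The question comes from \citet{GJMNO}. They call a preference
\emph{pseudo-substitutable} if it has a substitutable \emph{sub-preference}, a
preference that accepts no new sets of contracts and, at the sets it does accept,
is at least as willing to sign one more contract. They prove that markets with
such preferences have pairwise stable allocations. In their closing remarks they
point out a side benefit for markets in which the proposed allocation is not
binding. If some agents decline the allocation that their method selects, no one
else wishes to drop a remaining contract. We call an allocation with this
property \emph{robust}. Is pseudo-substitutability just one way of obtaining a
robust stable allocation, or is it the only way?

We show that it is the only way if doctors and hospitals are held to the same
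condition. Take any two preferences that are not pseudo-substitutable, possibly
the same one twice. Give a relabeled copy of the first to a hospital and a
relabeled copy of the second to a doctor. Then substitutable agents can be added
so that no robust stable allocation exists. Thus, within the class of domains
described above, the pseudo-substitutable domain contains \emph{every} common
domain that guarantees existence.

The second violator cannot be dispensed with. If all doctors are
pseudo-substitutable, hospitals need only be \emph{sequentially
pseudo-substitutable}. Roughly, they must be able to process offers one at a
time, never wanting back a rejected offer and never holding contracts that depend
on one another. This condition is strictly weaker, and we prove that it is also
necessary. Hence there are exactly two maximal pairs of domains, one for each
direction of deferred acceptance.

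We also show that pseudo-substitutability marks a computational boundary. Once
copies of any fixed preference outside the domain are admitted on both sides,
along with substitutable preferences, deciding whether a robust stable allocation
exists is NP-complete.

\subsection*{Robustness as the Relevant Requirement}

\citet{GJMNO} also state that their domain is maximal for pairwise stability
alone, and that a single hospital outside it can destroy existence. These two
statements do not hold, as we explain in Section~\ref{sec:position}. Nor can they
be rescued by asking for a bounded amount of robustness. For every $k$, we
exhibit a domain, common to both sides and strictly larger than the
pseudo-substitutable one, that guarantees a stable allocation surviving any $k$
withdrawals. Protection against withdrawals of every size is what singles out
pseudo-substitutability.

\subsection*{Related literature}

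Maximal domain results for matching with contracts usually concern blocking by
sets of contracts, and place one violator among well-behaved agents
\citep{HM,HK08,HK17}. By Example~\ref{ex:teams}, no argument with one violator
can prove our characterization. A different notion of robustness to break-ups,
based on the cost of repairing a one-to-one matching, is studied by \citet{Genc}.

Our sufficiency proof follows a known idea: deferred acceptance needs the
receiving side to behave well only along the sequence of offers that it sees.
This idea appears in observable substitutability \citep{HKW,BHZ}, in the use of
online algorithms by \citet{KI}, and in the monotone correspondences of
\citet{CKK}. The closest condition is that of \citet{BHI}, who study many-to-one
markets with substitutable but inconsistent choice functions. As reported by
\citet{BBK}, the 2026 revision of that paper obtains existence from an
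order-dependent substitutable selection. Our contribution is the necessity of a
condition of this kind on both sides, and of pseudo-substitutability on at least
one.

Several tools are borrowed. Rooted circuits come from the theory of convex
geometries \citep{Dietrich}, which \citet{Koshevoy} linked to choice functions.
The use of matching markets as networks of logical gates goes back to \citet{MS}.
The proof of Theorem~\ref{thm:bounded} combines the fixed-point description of
stability \citep{Fleiner,HM} with an extension by level sets in the manner of
\citet{Lovasz}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the
results, Section~\ref{sec:position} compares them with earlier ones, and
Section~\ref{sec:final} concludes. The longer proofs are in
Appendices~\ref{app:A} and~\ref{app:B}.

\section{Model and preliminaries}\label{sec:model}

A \emph{market} has finite sets of doctors $D$, hospitals $H$ and contracts $X$.
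Each contract names one doctor and one hospital. For $Y\subseteq X$, let $Y_a$ be
the set of contracts in $Y$ that name agent $a$. A subset of $X_a$ is
\emph{feasible} if it has at most one contract with each counterpart, and $a$ has
a strict preference $P_a$ over these subsets. The market is \emph{simple} if $X$
has at most one contract for each doctor--hospital pair. Simple markets are the
classical many-to-many markets without contracts. We write $A+x$ for $A\cup\{x\}$
and $A-x$ for $A\setminus\{x\}$, and we omit the agent's subscript when it is
clear.

A \emph{menu} is any set $S\subseteq X_a$, feasible or not, and $C(S)$ is its
best feasible subset. The choice function $C$ is \emph{consistent}:
$C(S)\subseteq S'\subseteq S$ implies $C(S')=C(S)$. The preference, or its choice
function, is \emph{substitutable} if $C(S)\cap S'\subseteq C(S')$ whenever
$S'\subseteq S$. We use the following known converse.

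\begin{remark}\label{rem:rational}
A substitutable and consistent map $G$ on menus, with $G(S)\subseteq S$, is path
independent \citep{AM}, and is therefore the choice function of a strict order on
sets of contracts \citep{Yang}. If the values of $G$ are feasible, the
restriction of this order to feasible sets also induces $G$.
\end{remark}

A set $A$ is \emph{acceptable} if $C(A)=A$. An agent holding an acceptable set
$A$ \emph{refuses} a contract $x\notin A$ if $x\notin C(A+x)$ or, equivalently,
if $C(A+x)=A$. An \emph{allocation} is a set $Y\subseteq X$ with every $Y_a$
feasible. It is \emph{individually rational} if every $Y_a$ is acceptable. It is
\emph{(pairwise) stable} if, in addition, every contract outside $Y$ is refused
by at least one of the agents it names.

\begin{definition}[\citealp{GJMNO}]\label{def:ps}
A preference $P'$ with choice function $C'$ is a \textbf{sub-preference} of $P$
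if, for every set $A$ acceptable under $P'$,
\begin{enumerate}[(i)]
\item $A$ is acceptable under $P$, and
\item for each $x\notin A$, $x\in C(A+x)$ implies $x\in C'(A+x)$.
\end{enumerate}
A preference is \textbf{pseudo-substitutable} if it has a substitutable
sub-preference. We denote the class of such preferences by $\PS$.
\end{definition}

We now formalize protection against withdrawals.

\begin{definition}
An allocation is \textbf{$\boldsymbol{k}$-robust} if deleting all contracts of
any set of at most $k$ agents leaves an individually rational allocation. It is
\textbf{robust} if it is $k$-robust for every $k$.
\end{definition}

Call a set \emph{safe} if all its subsets are acceptable. The contracts in $Y_a$
have distinct counterparts, so $Y$ is robust if and only if every $Y_a$ is safe.
Likewise, $Y$ is $k$-robust if and only if every set obtained from some $Y_a$ by
deleting at most $k$ contracts is acceptable to $a$. Under a substitutable
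preference, all acceptable sets are safe.

A preference $P_b$, of any agent in any market, is a \emph{copy} of $P_a$ if some
bijection from $X_a$ to $X_b$ maps the acceptable sets of $P_a$ onto those of
$P_b$ and preserves their ranking. Since $C(S)$ is the best acceptable subset of
$S$, the bijection also identifies the choice functions. Every preference has a
copy in which all contracts have distinct counterparts: rank the formerly
infeasible sets last.

\begin{definition}\label{def:domain}
A \textbf{domain} is a class of preferences that contains all substitutable
preferences and is closed under taking copies. A pair of domains
$(\mathcal D_H,\mathcal D_D)$ \textbf{guarantees} a type of allocation if one
exists in every market whose hospitals have preferences in $\mathcal D_H$ and
whose doctors have preferences in $\mathcal D_D$. A single domain $\mathcal D$
guarantees it if $(\mathcal D,\mathcal D)$ does.
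\end{definition}

Closure under copies expresses the independence from the contractual
representation that \citet{GJMNO} emphasize as a feature of their condition. For
simple markets, it only says that agents' names do not matter. All our
counterexamples are simple markets, so our results also hold if only simple
markets are considered.

\section{Robust stability}\label{sec:main}

We first describe what one agent can hold in a robust stable allocation. This
leads to an explicit description of $\PS$ and to its sequential relaxation.

\begin{definition}
A \textbf{settlement} of a menu $S$ is a safe set $A\subseteq S$ such that
$C(A+x)=A$ for every $x\in S\setminus A$. We denote the collection of settlements
of $S$ by $L(S)$.
\end{definition}

A menu may have several settlements or none. If $A\in L(S)$ and
$A\subseteq B\subseteq S$, then
\begin{align}
&A\in L(B),\label{eq:restrict}\\
&B\text{ safe implies }B=A.\label{eq:maximal}
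\end{align}
The first property is immediate. The second holds because $A+x$ is unacceptable
for each $x\in S\setminus A$.

A \emph{circuit} is an inclusion-minimal unacceptable set $K$. There is some
$r\in K\setminus C(K)$, and consistency gives $C(K)=C(K-r)=K-r$. We call $r$ the
\emph{root} of $K$. By \eqref{eq:maximal}, a settlement of $K$ omits exactly one
contract, so $L(K)=\{K-r\}$. For a menu $S$, define
\[
R(S)=\{r: r\text{ is the root of a circuit contained in }S\},
\qquad F(S)=S\setminus R(S).
\]
The set $F(S)$ contains no circuit, so it is safe. The map $R$ is increasing, so
$F$ is substitutable. Call a menu $S$ \emph{regular} if $F(S')\in L(S')$ for
every $S'\subseteq S$.

\begin{lemma}\label{lem:regular}
Let $S$ be a regular menu and let $I=F(S)$. Then,
\begin{enumerate}[(i)]
\item $F(S')=I$ whenever $I\subseteq S'\subseteq S$, and
\item $L(I+r)=\{I\}$ for every $r\in R(S)$.
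\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the safe set $F(S')$ contains $I\in L(S)$, so \eqref{eq:maximal} applies.
In (ii), $I\in L(I+r)$ by \eqref{eq:restrict}. Suppose that $A$ is another
settlement of $I+r$. By \eqref{eq:maximal}, there is $y\in I\setminus A$. The set
$A+y$ is unacceptable, and $R(I+r)=\{r\}$ by (i), so $R(A+y)=\{r\}$. Regularity
gives $A+y-r\in L(A+y)$. Hence $C(A+y)=A+y-r$, which contains $y$. This
contradicts $A\in L(I+r)$.
\end{proof}

\begin{proposition}\label{prop:formula}
A preference is pseudo-substitutable if and only if $F(S)\in L(S)$ for every menu
$S$. In that case, $F$ is the choice function of each of its substitutable
sub-preferences.
\end{proposition}
\begin{proof}
Let $P'$ be a substitutable sub-preference. Every subset of $C'(S)$ is acceptable
under $P'$, and hence under $P$. For $x\in S\setminus C'(S)$, consistency gives
$x\notin C'(C'(S)+x)$, so $x\notin C(C'(S)+x)$. Thus $C'(S)\in L(S)$ for every
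$S$. In particular, $C'$ rejects the root from each circuit. Substitutability
then gives $C'(S)\subseteq F(S)$, and \eqref{eq:maximal} gives equality.

Conversely, suppose that every menu is regular. Then $F$ is consistent by
Lemma~\ref{lem:regular}(i). By Remark~\ref{rem:rational}, it is the choice
function of a substitutable preference $P'$, whose acceptable sets are the safe
sets of $P$. Let $A$ be safe, $x\notin A$ and $x\notin F(A+x)$. Then
$F(A+x)=F(A)=A$, so $A\in L(A+x)$ and $x\notin C(A+x)$. Hence $P'$ is a
sub-preference of $P$.
\end{proof}

The last assertion gives a formula for the sub-preference whose essential
uniqueness is stated in Proposition~2 of \citet{GJMNO}. The settlement $F(S)$
depends only on the menu. The next definition lets the settlement depend also on
the order in which the offers arrived.

\begin{definition}\label{def:sps}
A \textbf{position} is a pair $(S,A)$ with $A\in L(S)$. A preference $P_a$ is
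\textbf{sequentially pseudo-substitutable} if there is a family $\mathcal W$ of
positions, containing $(\emptyset,\emptyset)$, such that for all
$(S,A)\in\mathcal W$ and $x\in X_a\setminus S$ there is $B\subseteq A+x$ with
$(S+x,B)\in\mathcal W$. We denote the class of such preferences by $\SPS$.
\end{definition}

The positions $(S,F(S))$ show that $\PS\subseteq\SPS$. Membership in either class
depends only on the choice function, so both are domains. The inclusion is
strict.

\begin{example}\label{ex:teams}
A hospital has two posts and contracts $x,y,z,w$ with four different doctors. It
accepts any pair, but the teams $xy$ and $zw$ work best:
\[
P^*:\ xy,\ zw,\ xz,\ xw,\ yz,\ yw,\ x,\ y,\ z,\ w,\ \emptyset .
\]
The circuits are the four triples. Each consists of a team and one more contract,
which is its root. Hence $F(\{x,y,z,w\})=\emptyset$, which is not a settlement,
and $P^*\notin\PS$.

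However, the hospital can keep all offers until a team is complete, and keep only
that team afterwards. Formally, let $\mathcal W$ consist of the pairs $(S,S)$
where $S$ contains no team, and the pairs $(S,Q)$ where $Q\subseteq S$ is a team.
This family shows that $P^*\in\SPS$.\hfill$\Diamond$
\end{example}

The weaker condition suffices on the side that receives the offers.

\begin{theorem}\label{thm:exist}
If all agents on one side of a market are pseudo-substitutable and all agents on
the other side are sequentially pseudo-substitutable, then the market has a
robust stable allocation.
\end{theorem}
\begin{proof}
By symmetry, assume that the doctors are pseudo-substitutable. Each hospital $h$
maintains a position $(S_h,A_h)\in\mathcal W_h$, initially
$(\emptyset,\emptyset)$. Let $Z=\bigcup_h(S_h\setminus A_h)$. As long as some
doctor $d$ has a contract $x\in F_d(X_d\setminus Z)$ that she has not yet
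offered, she offers it. Its hospital $h$ then moves to a position
$(S_h+x,B)\in\mathcal W_h$ with $B\subseteq A_h+x$. The set $Z$ never shrinks,
and the process stops after at most $|X|$ offers.

Let $Y=\bigcup_hA_h$ at the end. A contract in $Y_d$ belonged to
$F_d(X_d\setminus Z)$ when it was offered, and it still does because $F_d$ is
substitutable. Conversely, each contract in $F_d(X_d\setminus Z)$ has been
offered and not rejected. By Proposition~\ref{prop:formula},
\[
Y_d=F_d(X_d\setminus Z)\in L_d(X_d\setminus Z).
\]
Also $Y_h\in L_h(S_h)$. Thus every agent holds a safe set, each contract in $Z$
is refused by its hospital, and each other contract outside $Y$ is refused by its
doctor.
\end{proof}

Our main theorem shows that neither hypothesis can be relaxed.

\begin{theorem}\label{thm:necessity}
\begin{enumerate}[(i)]
\item Let $P,P'\notin\PS$. There is a simple market with no robust stable
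allocation in which one hospital has a copy of $P$, one doctor has a copy of
$P'$, and all other agents are substitutable.
\item Let $P\notin\SPS$. There is a simple market with no robust stable
allocation in which some hospitals have copies of $P$ and all other agents are
substitutable. The same holds with doctors in place of hospitals.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{corollary}\label{cor:class}
A pair of domains guarantees a robust stable allocation if and only if one of
them is contained in $\PS$ and the other in $\SPS$. In particular,
\begin{enumerate}[(i)]
\item the maximal pairs are exactly $(\SPS,\PS)$ and $(\PS,\SPS)$, and
\item a single domain guarantees a robust stable allocation if and only if it is
contained in $\PS$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:exist} gives sufficiency. For necessity,
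Theorem~\ref{thm:necessity}(ii) puts both domains inside $\SPS$, and
Theorem~\ref{thm:necessity}(i) puts at least one inside $\PS$. The two pairs in
(i) are incomparable by Example~\ref{ex:teams}.
\end{proof}

If all acceptable sets are safe, as in Example~\ref{ex:teams}, then every
individually rational allocation is robust. For such preferences we obtain a
classification for ordinary pairwise stability.

\begin{corollary}\label{cor:closed}
Consider two domains in which every subset of an acceptable set is acceptable.
They guarantee a stable allocation if and only if one of them is contained in
$\PS$ and the other in $\SPS$.
\end{corollary}

\subsection{Properties of the boundary}

Corollary~\ref{cor:class}(ii) fails under any fixed bound on the number of
withdrawals.

\begin{theorem}\label{thm:bounded}
For every $k\geq0$ there is a preference $P^k\notin\PS$ such that the domain
consisting of $\PS$ and the copies of $P^k$ guarantees a $k$-robust stable
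allocation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

A designer who insists on full robustness might admit a larger common domain and
then check existence market by market. This is hard for every such domain.

\begin{proposition}\label{prop:np}
For every $P\notin\PS$ there is a constant $c$ such that the following problem is
NP-complete. Given a simple market in which every agent has at most $c$ contracts
and every preference is substitutable or a copy of $P$, decide whether there is a
robust stable allocation.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Positioning the Results within the Literature}\label{sec:position}

\subsection{Relationship to Maximality for Pairwise Stability}

Theorem~2 of \citet{GJMNO} states that any hospital outside $\PS$ can be placed
among pseudo-substitutable agents so that no stable allocation exists. The
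preference $P^*$ is a counterexample. It lies in $\SPS\setminus\PS$, and it still
does if contracts that it never chooses are added. By Theorem~\ref{thm:exist}, a
stable allocation exists whenever the other agents are pseudo-substitutable.

One step that fails is their Lemma~2, which implies that a minimal sub-preference
of a preference outside $\PS$ has an acceptable set that is not safe. In any
sub-preference of $P^*$, Definition~\ref{def:ps}(ii) makes all singletons
acceptable, and then all pairs. Definition~\ref{def:ps}(i) allows nothing larger.
Hence all its acceptable sets are safe.

Their Corollary~1 could instead be read as saying that no preference can be added
to $\PS$ on both sides at once. Theorem~\ref{thm:bounded} with $k=0$ rules out
this reading too. Corollaries~\ref{cor:class} and~\ref{cor:closed} give two
settings in which it becomes true. Their existence theorem is unaffected.

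\subsection{Relationship to Contract-Based Domains}

Bilateral substitutability \citep{HK10} and the observable conditions of
\citet{HKW} and \citet{BHZ} gain their generality from the presence of several
contracts with one doctor. The domain $\SPS$ is larger than $\PS$ already in
simple markets. Under $P^*$, the choice function rejects $x$ after the offers
$z,w,x$ and takes it back when $y$ arrives, which is an observable violation of
substitutability. The procedure in Theorem~\ref{thm:exist} lets the hospital stay
with $zw$. This is compatible with pairwise stability because the hospital
refuses $x$ and $y$ separately.

\section{Final Remarks}\label{sec:final}

Among the domains of Definition~\ref{def:domain}, robust stable allocations can
be guaranteed only where a version of deferred acceptance finds one. The
proposing side must be pseudo-substitutable, and the receiving side must be
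sequentially so.

Two restrictions should be kept in mind. The markets in
Theorem~\ref{thm:necessity} have agents on both sides who sign several contracts,
so we make no necessity claim for many-to-one markets. We also do not classify
conditions that depend on which contracts share a counterpart, since these are
not closed under copies.

\appendix
\section{Appendix: Proof of Theorem \ref{thm:necessity}}\label{app:A}

The proof rests on three lemmas. The first finds, in any preference outside
$\PS$, two sets of rejections that cannot be made together. The second shows that
substitutable agents can carry out any monotone rule for making offers. The third
combines these into a device that grants exactly one of several requests.

\begin{lemma}\label{lem:obstruction}
If $P\notin\PS$, there are a menu $T$ and regular menus $S_1,S_2\subseteq T$ such
that every settlement of $T$ meets $R(S_1)\cup R(S_2)$.
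\end{lemma}
\begin{proof}
By Proposition~\ref{prop:formula}, there is an inclusion-minimal menu $T$ with
$F(T)\notin L(T)$. Its proper subsets are regular. It is neither safe nor a
circuit, since in both cases $F(T)$ would be a settlement. Hence
$R(T)\neq\emptyset$, and each $r\in R(T)$ is the root of a circuit
$K_r\subsetneq T$. Suppose, towards a contradiction, that
\begin{equation}\label{eq:star}
\text{for all }S_1,S_2\subsetneq T,\text{ some }A\in L(T)
\text{ is disjoint from }R(S_1)\cup R(S_2).
\end{equation}

For $r\in R(T)$, let $I_r=F(T-r)$. Applying \eqref{eq:star} to $K_r$ and $T-r$
gives a settlement of $T$ contained in the safe set $I_r$. By \eqref{eq:maximal},
$I_r\in L(T)$.

Choose $r\in R(T)$ so that $I=I_r$ is the least preferred of these sets. We have
$F(T)\subseteq I$, and the inclusion is strict because $I\in L(T)$. So there is
$t\in I\cap R(T)$. There are two cases.

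\begin{description}
\item[Case 1: $R(T-r)=\emptyset$.] Then $I=T-r$. Applying \eqref{eq:star} to
$K_r$ and $K_t$ gives a settlement of $T$ contained in $I-t$. As $I$ is safe,
this contradicts \eqref{eq:maximal}.

\item[Case 2: there is $s\in R(T-r)$.] Then $s\in R(T)$. Substitutability of $F$
and Lemma~\ref{lem:regular}(i), applied to $T-r$, give
\[
I_s-r\subseteq F(T-r-s)=I .
\]
Thus $I_s\subseteq I+r$. Since $I\in L(T)$, we have $C(I+r)=I$, so $I$ is weakly
preferred to $I_s$. By the choice of $r$, $I_s=I$. Hence $r\in R(T-s)$, and
Lemma~\ref{lem:regular}(ii), applied to $T-s$, gives $L(I+r)=\{I\}$.

Now apply \eqref{eq:star} to $K_t$ and $T-r$. We obtain $A\in L(T)$ with
$A\subseteq I+r-t$. By \eqref{eq:restrict}, $A\in L(I+r)$, so $A=I$. This
contradicts $t\in I$.
\end{description}
Both cases are impossible, so \eqref{eq:star} fails.
\end{proof}

An \emph{offer system} has finitely many \emph{members}, each designated as a
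hospital or a doctor. Member $i$ has a set of contracts $X_i$ and a preference
over all subsets of $X_i$. The sets $X_i$ are pairwise disjoint. Member $i$ also
has an \emph{offer rule} $f_i$, which assigns a menu $f_i(Z)\subseteq X_i$ to
each profile $Z=(Z_j)_j$ of \emph{rejection sets} $Z_j\subseteq X_j$. We require
$f_i$ to be weakly increasing in $Z_j$ if $j$ is on the side of $i$ (including
$j=i$), and weakly decreasing in $Z_j$ otherwise. A \emph{solution} is a profile
$Z$ such that, for every $i$,
\[
Z_i\subseteq f_i(Z)\qquad\text{and}\qquad f_i(Z)\setminus Z_i\in L_i(f_i(Z)).
\]

\begin{lemma}\label{lem:realize}
For every offer system there is a simple market, consisting of its members and of
substitutable agents, that has a robust stable allocation if and only if the
system has a solution.
\end{lemma}
\begin{proof}
For each member $i$ and each $e\in X_i$, add agents $g_e,n_e$ on the side of $i$
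and agents $p_e,m_e$ on the other side. Contract $e$ names $i$ and $p_e$. All
other contracts are \emph{signals}, each with a sender and a receiver:
\begin{itemize}
\item a signal $c_e$ from $g_e$ to $p_e$, a signal $o_e$ from $p_e$ to $n_e$, and
a signal from $n_e$ to $m_e$;
\item a signal from $m_e$ to $g_{e'}$ for each contract $e'$ of a member on the
side of $i$;
\item a signal from $n_e$ to $g_{e'}$ for each contract $e'$ of a member on the
other side.
\end{itemize}
Each contract joins the two sides, and no two agents share two contracts.

Agent $p_e$ has the substitutable preference $c_e,\,e,\,o_e,\,\emptyset$. Each
other new agent has an upward closed family $\mathcal U$ of sets of incoming
signals. From any menu it chooses all the incoming signals. It chooses no
outgoing signal if the set of incoming signals in the menu belongs to
$\mathcal U$, and all the outgoing signals in the menu otherwise. This rule is
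substitutable and consistent, so it comes from a substitutable preference by
Remark~\ref{rem:rational}.

Agents $n_e$ and $m_e$ each have one incoming signal, and $\mathcal U$ consists
of the corresponding singleton. For $e'\in X_j$, agent $g_{e'}$ reads a set of
incoming signals as a profile $Z$. It counts a contract $e$ of a member on the
side of $j$ as rejected if the signal from $m_e$ is present. It counts a contract
$e$ of a member on the other side as rejected if the signal from $n_e$ is absent.
Its family $\mathcal U$ consists of the sets for which $e'\in f_j(Z)$. This
family is upward closed by the monotonicity of $f_j$.

Let $Y$ be a robust stable allocation. A receiver always chooses an available
signal. Therefore a signal is in $Y$ if and only if its sender would choose it
when it is available together with the sender's contracts in $Y$. Put
$S_i=\{e\in X_i:c_e\notin Y\}$ and $Z_i=S_i\setminus Y_i$. Individual rationality
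for the agents $p_e$ gives $Y_i\subseteq S_i$. For $e\in X_i$ we obtain, in turn,
\begin{equation}\label{eq:signals}
\begin{aligned}
o_e\in Y&\iff e\in Z_i,\\
\text{a signal sent by }n_e\text{ is in }Y&\iff e\notin Z_i,\\
\text{a signal sent by }m_e\text{ is in }Y&\iff e\in Z_i,\\
c_e\in Y&\iff e\notin f_i(Z).
\end{aligned}
\end{equation}
Hence $S_i=f_i(Z)$. If $e\in Z_i$, then $p_e$ does not refuse $e$, so $i$ does.
Since $Y_i$ is safe, $Y_i\in L_i(S_i)$. Thus $Z$ is a solution.

Conversely, given a solution $Z$, let $Y$ consist of the sets
$f_i(Z)\setminus Z_i$ and the signals prescribed by \eqref{eq:signals}. Each
$p_e$ holds exactly one of $c_e,e,o_e$. Every agent holds a safe set, and every
signal outside $Y$ is refused by its sender. A contract $e\in X_i\setminus Y$ is
refused by $i$ if $e\in Z_i$. Otherwise it is refused by $p_e$, who holds $c_e$.
So $Y$ is robust and stable.
\end{proof}

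A \emph{bit} is a member with a single contract, which it finds unacceptable. Its
preference is substitutable, and its condition in the definition of a solution is
just $Z_i=f_i(Z)$. We identify its rejection set with $0$ if empty and $1$
otherwise. We may therefore add to an offer system Boolean variables, on either
side, each defined by an equation. The right-hand side must be weakly increasing
in the variables and rejection sets on the bit's own side, and weakly decreasing
in those on the other side.

\begin{lemma}\label{lem:selector}
Let $P\notin\PS$, and let $u_1,\dots,u_n$ be bits on one side of an offer system.
One can add, on that side, $n-1$ members with copies of $P$ and some bits,
including $v_1,\dots,v_n$, such that every solution satisfies:
\begin{enumerate}[(i)]
\item $v_j\leq u_j$ for every $j$;
\item if some $u_j$ equals $1$, then exactly one $v_j$ equals $1$.
\end{enumerate}
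This holds whatever the rules of the $u_j$ are, even if they depend on the new
members.
\end{lemma}

We call the added members a \emph{selector} with inputs $u$ and outputs $v$.
\medskip

\begin{proof}
For $n=1$, put $v_1=u_1$. Let $n=2$, and take $T,S_1,S_2$ from
Lemma~\ref{lem:obstruction}. Add one member with a copy of $P$, and write $Z$ for
its rejection set. For $j=1,2$, enumerate $R(S_j)$ as $r^j_1,r^j_2,\dots$, and
put
\[
\phi_j(Z)=F(S_j)\cup\{r^j_\ell: r^j_1,\dots,r^j_{\ell-1}\in Z\}.
\]
Offer the new member $\emptyset$, $\phi_1(Z)$, $\phi_2(Z)$ or $T$, according to
whether $u$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. This rule is increasing in
$u$ and $Z$.

Consider a solution in which $u_j=1$ and the other input is $0$. We claim that
$R(S_j)\subseteq Z$. Otherwise, let $r$ be the first element of $R(S_j)$ outside
$Z$. The earlier elements are rejected and the later ones are not offered. Hence
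the settlement $A=\phi_j(Z)\setminus Z$ satisfies $r\in A\subseteq F(S_j)+r$. By
\eqref{eq:restrict}, this contradicts Lemma~\ref{lem:regular}(ii).

In a solution with $u=(1,1)$, the set $Z$ belongs to
$\mathcal Z=\{T\setminus A:A\in L(T)\}$. By \eqref{eq:maximal}, no set in
$\mathcal Z$ contains another. By Lemma~\ref{lem:obstruction}, none contains both
$R(S_1)$ and $R(S_2)$. Let $\mathcal Z_1$ consist of the sets in $\mathcal Z$
that contain $R(S_1)$, and let $\mathcal Z_2=\mathcal Z\setminus\mathcal Z_1$.
Define bits by the increasing rules
\[
v_j=1\iff u_j=1\text{ and }Z\text{ contains some set in }
\{R(S_j)\}\cup\mathcal Z_j .
\]
Property (i) is clear. If exactly one input is $1$, the claim gives $v=u$. If
both inputs are $1$, then $v=(1,0)$ when $Z\in\mathcal Z_1$ and $v=(0,1)$ when
$Z\in\mathcal Z_2$. This proves (ii).

For $n>2$, obtain outputs $w_1,\dots,w_{n-1}$ from $u_1,\dots,u_{n-1}$ by
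induction. Obtain outputs $(w,v_n)$ from the two inputs
$(u_1\vee\dots\vee u_{n-1},\,u_n)$, and put $v_j=w_j\wedge w$ for $j<n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessity}]
By Lemma~\ref{lem:realize}, it suffices to construct offer systems with no
solution, whose members are bits and the permitted copies.

\medskip\noindent\textbf{Part (i).} On the hospital side, use $P$ to build a
selector with two inputs $u$ and two outputs $v$. On the doctor side, use $P'$ to
build one with two inputs $u'$ and two outputs $v'$. Define the inputs by
\[
u'=(1-v_1,\,1-v_2),\qquad u=(1-v'_2,\,1-v'_1).
\]
These rules are decreasing in bits of the other side, as required.

In a solution, neither $v$ nor $v'$ is $(1,1)$. Hence $u\neq(0,0)$, and $v$ is
$(1,0)$ or $(0,1)$. If $v=(1,0)$, then $u'=v'=(0,1)$, so $u=v=(0,1)$. If
$v=(0,1)$, then $u'=v'=(1,0)$, so $u=v=(1,0)$. Both cases are contradictory.

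\medskip\noindent\textbf{Part (ii).} By symmetry, it suffices to treat hospitals.
By downward induction on $|S|$, call a position $(S,A)$ \emph{losing} if there is
a contract $x\notin S$ such that every position $(S+x,B)$ with $B\subseteq A+x$
is losing. This includes the case in which there is no such position. We call $x$
a \emph{witness}. The positions that are not losing have the extension property
in Definition~\ref{def:sps}. Since $P\notin\SPS$, the position
$(\emptyset,\emptyset)$ is losing.

Build a finite tree whose nodes $\nu$ carry losing positions $(S_\nu,A_\nu)$ and
witnesses $x_\nu$. The initial node carries $(\emptyset,\emptyset)$. Node $\nu$
has one child for each position $(S_\nu+x_\nu,B)$ with
$B\subseteq A_\nu+x_\nu$. Put $Z_\nu=S_\nu\setminus A_\nu$.

All members of the offer system are hospitals. One of them, $h$, has a copy of
$P$ and rejection set $Z$. Each node $\nu$ has a bit $v_\nu$, equal to $1$ at the
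initial node. For each child $\mu$ of $\nu$, define a bit by
\[
u_\mu=1\iff v_\nu=1\text{ and }Z_\mu\subseteq Z .
\]
The bits $v_\mu$ of the children of $\nu$ are the outputs of a selector with
these inputs. It can be built from copies of $P$ because $P\notin\PS$. Finally,
offer $h$ the menu $\{x_\nu:v_\nu=1\}$. All these rules are increasing.

Suppose that there is a solution. By Lemma~\ref{lem:selector}, the nodes whose
bit $v$ equals $1$ form a path from the initial node to some node $\nu$, and
$u_\mu=0$ for every child $\mu$ of $\nu$. The menu of $h$ is therefore
$S_\nu+x_\nu$. Also $Z_\nu\subseteq Z$, because either $\nu$ is the initial node
or $u_\nu=1$. Hence $B=(S_\nu+x_\nu)\setminus Z$ is a settlement of
$S_\nu+x_\nu$ contained in $A_\nu+x_\nu$. It corresponds to a child $\mu$ of
$\nu$ with $Z_\mu=Z$. Then $u_\mu=1$, a contradiction.
\end{proof}

\section{Appendix: Proofs of Theorem \ref{thm:bounded} and Proposition
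\ref{prop:np}}\label{app:B}

We use the following case of the fixed-point theorem of \citet{EM}: a
correspondence from $[0,1]^n$ to itself with closed graph and nonempty
contractible values has a fixed point.
\medskip

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Let $Q_1,Q_2$ be disjoint \emph{teams} of $k+2$ contracts each, all with distinct
counterparts, and let $T=Q_1\cup Q_2$. The preference $P^k$ puts the sets
$Q_i+x$, with $x\in T\setminus Q_i$, below $\emptyset$. It ranks all other sets
by size, larger sets first. The teams come first among sets of size $k+2$, and
other ties are broken arbitrarily.

The sets $Q_i+x$ are the only unacceptable sets, and each is a circuit with root
$x$. Thus $F(T)=\emptyset\notin L(T)$, and $P^k\notin\PS$. A menu that contains
no team is its own settlement, and a team is a settlement of every menu that
contains it. Deleting at most $k$ contracts from $T$ leaves at least $k+4$, and
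hence leaves an acceptable set.

Consider a market in which every preference is in $\PS$ or is a copy of $P^k$.
Let $L_a^+(S)=L_a(S)$, except that for a copy of $P^k$ we add $T$ itself to
$L_a^+(T)$. An agent holding a set in $L_a^+(S)$ refuses every other contract in
$S$, and the set remains acceptable after at most $k$ deletions.

For a vector $s$ and $t\in(0,1)$, write $s^t=\{x:s_x>t\}$. For each agent $a$ we
construct a correspondence $\Phi_a$ from $[0,1]^{X_a}$ to itself, with closed
graph and nonempty contractible values, such that
\begin{equation}\label{eq:levels}
z^t\subseteq s^t\quad\text{and}\quad s^t\setminus z^t\in L_a^+(s^t)
\qquad\text{for all }z\in\Phi_a(s)\text{ and }t\in(0,1).
\end{equation}

\begin{description}
\item[Case 1: $P_a\in\PS$.] Let $\Phi_a(s)=\{z\}$, where $z_x$ is the maximum of
$\min_{y\in K}s_y$ over the circuits $K$ with root $x$, and $z_x=0$ if there is
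no such circuit. This map is continuous and $z^t=R(s^t)$. So \eqref{eq:levels}
follows from Proposition~\ref{prop:formula}.

\item[Case 2: $P_a$ is a copy of $P^k$.] Let $q_i=\min_{x\in Q_i}s_x$, and write
$\{i,j\}=\{1,2\}$. If $q_i>q_j$, let $\Phi_a(s)=\{z\}$, where $z_x=0$ on $Q_i$
and $z_x=\min\{s_x,q_i\}$ on $Q_j$. If $q_1=q_2=q$, let
\[
\Phi_a(s)=\{\theta\mathbf 1_{Q_1}:0\leq\theta\leq q\}\cup
\{\theta\mathbf 1_{Q_2}:0\leq\theta\leq q\},
\]
where $\mathbf 1_Q$ is the indicator vector of $Q$. Each value is a point or two
segments joined at the origin, so it is contractible. If vectors with $q_i>q_j$
converge to one with $q_1=q_2=q$, their images converge to $q\mathbf 1_{Q_j}$.
The graph is therefore closed.

We check \eqref{eq:levels}. If $t\geq\max\{q_1,q_2\}$, then $z^t=\emptyset$ and
$s^t$ contains no team. If $q_i>q_j$ and $t<q_i$, then $z^t=s^t\cap Q_j$ and
$s^t\setminus z^t=Q_i$. If $t<q_1=q_2$, then $s^t=T$ and $s^t\setminus z^t$ is
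$Q_1$, $Q_2$ or $T$.
\end{description}

Products of contractible sets are contractible. The fixed-point theorem thus
gives $z,\bar z\in[0,1]^X$ such that, for all hospitals $h$ and doctors $d$,
\[
z|_{X_h}\in\Phi_h\big((\mathbf 1-\bar z)|_{X_h}\big),\qquad
\bar z|_{X_d}\in\Phi_d\big((\mathbf 1-z)|_{X_d}\big).
\]
Choose $t\in(0,1)$ different from all the numbers $z_x$ and $1-\bar z_x$. Put
$Z=z^t$, $\bar Z=\bar z^{\,1-t}$ and $Y=X\setminus(Z\cup\bar Z)$. Then
$(\mathbf 1-\bar z)^t=X\setminus\bar Z$ and $(\mathbf 1-z)^{1-t}=X\setminus Z$.
Apply \eqref{eq:levels} at level $t$ to hospitals and at level $1-t$ to doctors.
This gives
\[
Z\cap\bar Z=\emptyset,\qquad Y_h\in L_h^+(X_h\setminus\bar Z),\qquad
Y_d\in L_d^+(X_d\setminus Z).
\]
So $Y$ is a $k$-robust allocation. Contracts in $Z$ are refused by their
hospitals and contracts in $\bar Z$ by their doctors. Hence $Y$ is stable.
\end{proof}

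\begin{proof}[Proof of Proposition \ref{prop:np}]
Since each agent has boundedly many contracts, a robust stable allocation can be
verified in polynomial time. For hardness, we reduce from the satisfiability of
formulas whose clauses have at most three literals, all positive or all negative.
This problem is NP-complete \citep[problem LO2]{GJ}.

Take the offer system in the proof of Theorem~\ref{thm:necessity}(i), with
$P'=P$. For a set $W$ of its contracts, replace every rule $f_i$ by $f_i\cap W$.
The resulting system has a solution if $W$ is empty, and none if $W$ contains all
contracts. Hence there are $W$ and $e\notin W$ such that it has a solution for
$W$ but not for $W+e$. Let $b$ be an outside bit on the side of the member who
owns $e$. Use $W$ when $b=0$ and $W+e$ when $b=1$. We obtain a \emph{test}: a
system of fixed size that has a solution exactly when $b=0$. Exchanging the sides
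of all members gives a test for a bit on the other side.

Given a formula, represent each variable by a hospital bit $y$ with the rule
$y=y$, so that it can take either value. Append a chain of hospital bits, each
equal to its predecessor, and use a different one for each occurrence of the
variable. For a negative clause, add a hospital bit equal to the conjunction of
its variables. For a positive clause, add a doctor bit equal to the conjunction
of their negations. These rules have the required monotonicity, and the bit of a
clause is $0$ exactly when the clause is satisfied. Attach a separate test to
each clause bit. The system has a solution if and only if the formula is
satisfiable.

Apply Lemma~\ref{lem:realize}, omitting the signal from $m_e$ or $n_e$ to
$g_{e'}$ whenever the offer of $e'$ does not depend on the rejection of $e$. The
proof of that lemma is unchanged. Each offer depends on boundedly many
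rejections, and each rejection affects boundedly many offers. So every agent has
at most $c$ contracts, for a constant $c$ depending only on $P$, and the market
can be constructed in polynomial time.
\end{proof}

\end{document}
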